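\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\CA}{CIFF$^{\forall}$}
\newcommand{\true}{\mathit{true}}
\newcommand{\false}{\mathit{false}}
\newcommand{\unf}{\mathit{unf}}
\newcommand{\num}{\mathit{num}}
\newcommand{\cov}{\mathit{cov}}
\newcommand{\Ans}{\mathit{Ans}}
\newcommand{\FO}{\mathrm{FO}(\Re)}
\newcommand{\Der}{\mathcal{D}}
\newcommand{\prule}[4]{\begin{quote}\begin{tabular}{lp{0.62\textwidth}}
\multicolumn{2}{l}{\textbf{#1}}\\ \hline
\textbf{Given:} & #2\\ \textbf{Conditions:} & #3\\ \textbf{Action:} & #4\\ \hline
\end{tabular}\end{quote}}

\title{A Sound and Complete Proof Procedure for Abductive Logic Programming
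over Decidable Constraint Theories, without Allowedness Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent We present \CA, an abductive proof procedure for constraint logic
programs under the three-valued completion semantics, with an infinite Herbrand
signature. Unlike the CIFF procedure of Mancarella et al., it needs no
allowedness conditions and never flounders. We prove that every fair derivation
is sound, and that for each finite explanation it finds one contained in it. The
derivation fails finitely exactly when no model makes the query and the integrity
constraints true. It terminates exactly when every model that makes them true
contains a finite explanation. A variant, which also enumerates hypotheses, has
the same properties for possibly infinite explanations defined by constraints.
The procedure needs a solver for the first-order theory of the constraint
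structure. We show that when this theory is undecidable, no algorithm is both
sound and complete.
\end{abstract}

\section{Introduction}

An abductive logic program explains an observation by assuming facts about some
of its predicates, subject to integrity constraints. If the program also contains
constraints in the sense of constraint logic programming, the assumed facts may
involve unknown times, positions or quantities. Proof procedures for such
programs include the $\mathcal A$-System \cite{asystem}, SCIFF \cite{sciff} and
CIFF \cite{ciff}. The last two descend from the IFF procedure \cite{iff}.

Mancarella, Terreni, Sadri, Toni and Endriss \cite{ciff} prove that CIFF is sound
for the three-valued completion semantics, on inputs that satisfy an
\emph{allowedness} condition. With constraints they obtain only \emph{weak}
completeness: a satisfiable query has some successful branch, provided that the
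derivation is finite and no branch flounders. This does not say when the proviso
holds, nor which explanations are found. Floundering is easy to provoke: CIFF
gives up on the integrity constraint $X>3\wedge X<100\to a(X)$. Its authors leave
aside both the treatment of such implications and answers with infinitely many
atoms.

\medskip\noindent
Here we give a procedure, \CA, whose correctness theorem (Theorem~\ref{main})
needs neither allowedness nor the proviso. Clause bodies, integrity constraints
and queries may be arbitrary first-order formulae. As in the soundness proof of
\cite{ciff}, the Herbrand signature is infinite. Every fair derivation has the
following properties.
\begin{enumerate}
\item All extracted answers are correct.
\item Every finite explanation contains an instance of an extracted answer, even
if the derivation is infinite. In particular, all minimal ones are found.
\item The derivation fails finitely if and only if no model makes the query and
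the integrity constraints true.
\item The derivation is finite if and only if every model that makes them true
contains a finite explanation.
\end{enumerate}
With one more rule, which enumerates hypotheses, the same holds for explanations
that may be infinite but are defined by constraints.

The price is a stronger solver: to run \CA{} one must decide the first-order
theory of the constraint structure. This can be done for finite domains, for
linear arithmetic over the integers or rationals, and for polynomial arithmetic
over the reals. For programs without constraints it is no assumption at all.
Theorem~\ref{exact} shows that the price cannot be avoided.

That the ground explanations can be \emph{enumerated} already follows from
constructive negation \cite{stuckey,fages}, by testing all finite sets of atoms.
The point of (2) is that a top-down derivation suffices, in which an integrity
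constraint is instantiated only where the current assumptions have not been seen
to satisfy it. Properties (3) and (4) determine when that derivation stops.

\medskip\noindent
Section~\ref{back} fixes the semantics and Section~\ref{proc} defines the
procedure. Section~\ref{corr} states the results, which are proved in
Appendix~\ref{app}. Section~\ref{rel} discusses related work and the origin of
the techniques, and Section~\ref{concl} concludes.

\section{Abductive Logic Programming with Constraints}\label{back}

\paragraph{Constraints.}
Let $\Re$ be a structure with a computable signature that includes its equality
$\doteq$. We call its elements \emph{numbers} and write $\FO$ for its first-order
theory. Operations of $\Re$ are represented by their graphs, so an arithmetic
term abbreviates a variable constrained to be its value. Let $\Sigma$ be a
computable infinite set of Herbrand function symbols that includes a constant.

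The intended domain $H$ consists of the finite trees built with $\Sigma$ over the
numbers. Its language has the symbols of $\Sigma$, the equality $=$, and the
relations of $\Re$. We write $\num(X)$ for $X\doteq X$. Let $T$ consist of:
\begin{itemize}
\item Clark's equality theory \cite{clark}: the symbols of $\Sigma$ denote
injective functions with disjoint ranges, and $X\neq t$ for each non-variable
term $t$ containing $X$;
\item the axioms $\neg\num(f(\vec Y))$ for $f\in\Sigma$, and axioms saying that
the relations of $\Re$ hold only of numbers;
\item the sentences of $\FO$, with quantifiers restricted to $\num$.
\end{itemize}

\begin{lemma}[Constraint theory]\label{theory}
$T$ is complete and $H$ is a model of it. If $\FO$ is decidable, then so is $T$.
\end{lemma}

\noindent This is a variant of known results on term algebras
\cite{kunen,maher,kuncak}. A \emph{constraint} is any first-order formula in the
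language of $T$. By the lemma, a constraint that is satisfiable in one model of
$T$ is satisfiable in all of them, and we simply call it \emph{satisfiable}. We
write $M\models_v c$ if the valuation $v$ satisfies $c$ in $M$.

\paragraph{Frameworks.}
There are finitely many program predicates, each either \emph{abducible} or
\emph{defined}. A \emph{literal} is an atom of a program predicate or its
negation. \emph{Goals} are built from constraints and literals by $\wedge$,
$\vee$, $\exists\vec Y$ and $\forall\vec Y$, where $\vec Y$ may be empty. The
\emph{size} of a goal is the number of these building steps. The \emph{dual}
$\overline G$ of $G$ exchanges $\wedge$ with $\vee$ and $\exists$ with $\forall$,
and negates constraints and literals. Bound variables are renamed whenever this
is needed to avoid capture.

\begin{definition}[Framework and query]
A \emph{framework} $\langle Th,A,IC\rangle_\Re$ consists of a set $Th$ with one
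definition $p(\vec Y)\leftrightarrow D_p$ for each defined predicate, the set $A$
of abducible predicates, and a finite set $IC$ of closed goals. Here $D_p$ is a
goal with free variables among $\vec Y$. A \emph{query} is a goal $Q$.
Throughout, $\vec X$ lists the free variables of $Q$, and
$G_0=Q\wedge\bigwedge IC$.
\end{definition}

\noindent Every abductive logic program with constraints in the sense of
\cite{ciff}, allowed or not, gives a framework: $Th$ is its completion, and an
integrity constraint $B\to C$ becomes $\forall\vec Y(\overline B\vee C)$. For
defined literals we put $\unf(p(\vec t))=D_p[\vec Y/\vec t]$ and
$\unf(\neg p(\vec t))=\overline{D_p}[\vec Y/\vec t]$.

\paragraph{Semantics.}
We use the three-valued completion semantics \cite{fitting,kunen}, taken over all
models of the constraint theory as in \cite{stuckey}. An \emph{interpretation} is
a triple $(M,\alpha,J)$. Here $M\models T$, $\alpha$ is a set of abducible atoms
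with arguments in $M$, and $J$ is a set of defined literals with arguments in $M$
that is \emph{consistent}, i.e.\ has no complementary pair. Constraints are
evaluated in $M$. An abducible atom is true if it is in $\alpha$, and its
negation is true otherwise. A defined literal is true if it is in $J$. Truth
extends to goals by the usual clauses, and a goal is false if its dual is true.
This is Kleene's strong logic. Truth is monotone in $J$, and no goal is both true
and false.

Let $\Phi_\alpha(J)$ be the set of defined literals $\ell$ such that $\unf(\ell)$
is true in $(M,\alpha,J)$. The interpretation is a \emph{model} if
$J=\Phi_\alpha(J)$. The operator $\Phi_\alpha$ is monotone and preserves
consistency. Hence, by iteration, each consistent $J\subseteq\Phi_\alpha(J)$ is
contained in a consistent fixpoint. Starting from $\emptyset$ gives the least
fixpoint, and we write $M[\alpha]$ for the resulting model.

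\paragraph{Answers.}
A \emph{hypothesis} $\Delta$ is a finite set of facts $a(\vec Y)\leftarrow c$,
with $a$ abducible and $c$ a constraint. Free variables of $c$ outside $\vec Y$
are \emph{parameters}. An atom $a(\vec t)$ stands for the fact
$a(\vec Y)\leftarrow\vec Y=\vec t$ with new $\vec Y$, and $\Delta$ is
\emph{atomic} if it consists of atoms. Let $\delta_a(\vec Y)$ be the disjunction
of the bodies of the facts for $a$, which is $\false$ if there are none. The
\emph{extension} $\Delta^{M,v}$ is the set of atoms $a(\vec e)$ with
$M\models_v\delta_a(\vec e)$. It is finite if $\Delta$ is atomic.

\begin{definition}[Answer]\label{answer}
$\Delta$ \emph{explains $Q$ at $(M,v)$} if, for every elementary extension $M'$
of $M$, the goal $G_0$ is true under $v$ in every model $(M',\Delta^{M',v},J)$.
An \emph{answer} is a pair $\langle\Delta,\Gamma\rangle$, where $\Gamma$ is a
satisfiable constraint and $\Delta$ explains $Q$ at $(M,v)$ whenever $M\models T$
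and $M\models_v\Gamma$. For these $M$ and $v$, the triples
$(M,\Delta^{M,v},v(\vec X))$ are the \emph{instances} of the answer. The answer
is \emph{atomic} if $\Delta$ is.
\end{definition}

\noindent If an atomic $\Delta$ explains $Q$ at $(H,v)$, we call
$(H,\Delta^{H,v},v(\vec X))$ a \emph{ground explanation}. It is \emph{minimal} if
no ground explanation with the same values for $\vec X$ uses a proper subset of
its atoms. For a set $\Delta$ of ground atoms and a ground substitution $\sigma$,
explaining $Q$ at $(H,\sigma)$ means that the completion of the program together
with $\Delta$ entails $Q\sigma$ and $IC$ (see Proposition~\ref{stages}). This is
the notion of abductive answer in \cite{ciff}.

\begin{definition}[Solution and covering]
A triple $(M,\alpha,\vec d)$ is a \emph{solution} if $G_0$ is true in some model
$(M,\alpha,J)$ when $\vec X$ has the value $\vec d$. The set $\alpha$ may be
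infinite. An answer \emph{covers} $(M,\alpha,\vec d)$ if it has an instance
$(M,\alpha',\vec d)$ with $\alpha'\subseteq\alpha$.
\end{definition}

\noindent Covering by $E=\langle\Delta,\Gamma\rangle$ is expressed by the goal
\[
\cov(E)=\exists\vec W\Big(\Gamma\wedge
\bigwedge_{(a(\vec Y)\leftarrow c)\in\Delta}\forall\vec Y(\neg c\vee a(\vec Y))\Big),
\]
where $\vec W$ lists the free variables and parameters of $E$ other than
$\vec X$. The dual of $\cov(E)$ is the \emph{blocker} of $E$. It has no defined
literals, so it is true at $\vec d$ in $(M,\alpha,J)$ exactly when $E$ does not
cover $(M,\alpha,\vec d)$.

\section{The \CA{} Proof Procedure}\label{proc}

Floundering is only one of the obstacles to completeness. Another is that CIFF
extracts an answer only from a node on which no work remains.

\begin{example}\label{loop}
Take the program $p\leftarrow p$, an abducible $a$, the integrity constraint
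$p\wedge a\to\false$ and the empty query. The empty set is an explanation, since
it makes $a$ false. In CIFF, unfolding $p$ within the implication reproduces the
implication, and this step is always available. No successful node is reached,
whatever the selection function. The input has no variables and so is allowed.
Thus the completeness statement for constraint-free inputs in
\cite[Theorem~4.3]{ciff} does not hold with the definition of successful node
given there.
\end{example}

\noindent \CA{} therefore extracts answers from unfinished nodes. It uses two
approximations of goals by constraints. The first is sufficient for truth and the
second is necessary for it.

\begin{definition}[Stage constraint]
For a goal $G$, a hypothesis $\Delta$ and $n\ge0$, the constraint $[G]^\Delta_n$
is obtained from $G$ as follows. Abducible literals $a(\vec t)$ and
$\neg a(\vec t)$ are replaced by $\delta_a(\vec t)$ and $\neg\delta_a(\vec t)$.
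Each defined literal $\ell$, positive or negative, is replaced by $\false$ if
$n=0$, and by $[\unf(\ell)]^\Delta_{n-1}$ otherwise.
\end{definition}

\begin{definition}[Lookahead constraint]\label{look}
Let $S$ be a finite list of goals and $K$ a finite set of literals. The
constraint $U_n(S;K)$ is $\true$ if $n=0$ or $S$ is empty. Otherwise write
$S=G\cdot S'$, let $\vec Z$ be new variables, and define it by cases:
\[
\begin{array}{l|l}
G & U_n(G\cdot S';K)\\ \hline
\text{a constraint } c & c\wedge U_{n-1}(S';K)\\
G_1\wedge G_2 & U_{n-1}(S'\cdot G_1\cdot G_2;K)\\
G_1\vee G_2 & U_{n-1}(S'\cdot G_1;K)\vee U_{n-1}(S'\cdot G_2;K)\\
\exists\vec Y G' & \exists\vec Z\,U_{n-1}(S'\cdot G'[\vec Y/\vec Z];K)\\
\forall\vec Y G' & \forall\vec Z\,U_{n-1}(S'\cdot G'[\vec Y/\vec Z]\cdot G;K)\\
\text{a literal }\ell & \bigwedge_{\vec s}\neg(\vec t=\vec s)\ \wedge\
   U_{n-1}(S'\cdot\unf(\ell);K\cup\{\ell\})
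\end{array}
\]
In the last line, $\vec t$ is the argument tuple of $\ell$, and $\vec s$ ranges
over the argument tuples of the literals in $K$ with the same predicate and the
opposite sign. The goal $\unf(\ell)$ is omitted if $\ell$ is abducible. For a
finite set $S$, listed in a fixed computable order, we put
$U_n(S)=U_n(S;\emptyset)$.
\end{definition}

\noindent By induction on $n$, the constraint $U_{n+1}(S;K)$ implies $U_n(S;K)$.

\subsection{Proof Rules}

A \emph{node} $N$ is a finite set of goals, read as their conjunction. We write
$\Delta(N)$ for the set of members of $N$ that are abducible atoms, and
$\Gamma(N)$ for the conjunction of the members that are constraints. A
\emph{state} consists of a finite multiset of nodes and a set $\Ans$ of extracted
pairs. A rule selects one node $N$ and replaces it by its \emph{successors}. We
write $N+G$ for $N\cup\{G\}$. Variables are \emph{fresh} if they have not
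occurred earlier in the derivation.

The first four rules decompose a goal of $N$.
\begin{center}
\begin{tabular}{lll}
\hline
\textbf{Rule} & \textbf{Given} & \textbf{Successors}\\ \hline
\textbf{C1 - Unfolding} & a defined literal $\ell$ & $N+\unf(\ell)$\\
\textbf{C2 - Conjunction} & $G_1\wedge G_2$ & $N+G_1+G_2$\\
\textbf{C3 - Splitting} & $G_1\vee G_2$ & $N+G_1$ and $N+G_2$\\
\textbf{C4 - Witness} & $\exists\vec Y G$ & $N+G[\vec Y/\vec Z]$, with $\vec Z$ fresh\\ \hline
\end{tabular}
\end{center}

\noindent The next rule treats all universal goals, and hence all implications.
Either the goal is verified at stage $n$ by the atoms assumed so far, or some
instance is not. In the second case that instance becomes a new goal.

\prule{C5($n$) - Counter-instance}
{$\forall\vec Y G\in N$}
{$\vec Z$ is fresh and $G'=G[\vec Y/\vec Z]$}
{replace $N$ by $N+[\forall\vec Y G]^{\Delta(N)}_n$ and
 $N+\neg[G']^{\Delta(N)}_n+G'$}

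\noindent The universal goal stays in both successors, since later assumptions
may violate it again.

\prule{C6($n$) - Extraction}
{any node $N$}
{$\Gamma=\Gamma(N)\wedge[G_0]^{\Delta(N)}_n$}
{if $\Gamma$ is satisfiable, add $\langle\Delta(N),\Gamma\rangle$ to $\Ans$;
 in either case the successor is a copy of $N$}

\prule{C7($n$) - Pruning}
{a set $S$ of goals of $N$ and blockers of members of $\Ans$}
{$U_n(S)$ is unsatisfiable}
{delete $N$}

\noindent If $S$ consists of the constraints of $N$ and $n=|S|$, then C7 is the
usual test of the constraint store. The last rule is needed only for infinite
explanations. Unlike the others, it is not directed by the goals of the node.

\prule{C8($\Delta,n$) - General extraction}
{any node $N$}
{$\Delta$ is any hypothesis and $\Gamma=[G_0]^{\Delta}_n$}
{if $\Gamma$ is satisfiable, add $\langle\Delta,\Gamma\rangle$ to $\Ans$;
 in either case the successor is a copy of $N$}

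\noindent We also permit \emph{auxiliary steps}. Such a step replaces $N$ by
finitely many supersets of $N$, at least one. Whenever $N$ is true in a model
under a valuation, one of them must be true in that model after a change of the
valuation on fresh variables only. Propagation, factoring and case analysis in
the style of CIFF are of this kind if they keep their premises. Auxiliary steps
are never required.

\subsection{Derivations and Answer Extraction}\label{deriv}

\begin{definition}[Derivation]
A \emph{derivation} is a finite or infinite sequence of steps that starts from
the single node $\{G_0\}$ and $\Ans=\emptyset$. A \emph{plain} derivation uses
C1--C7 and auxiliary steps. An \emph{extended} derivation may also use C8. The
successor relation arranges the nodes in a finitely branching tree. A goal is
\emph{on} a branch of this tree if it belongs to one of the nodes of the branch.
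\end{definition}

\begin{definition}[Fair derivation]
A derivation is \emph{fair} if the following conditions hold.
\begin{enumerate}
\item[(F1)] Every node is selected at some step.
\item[(F2)] Along each infinite branch, every goal on it that fits one of C1--C4
is given to that rule, every universal goal on it is given to C5 infinitely often
(with any values of $n$), and C6($n$) is applied with arbitrarily large $n$.
\item[(F3)] For each infinite branch, $U_n(S)$ is satisfiable for all $n$ and all
finite sets $S$ of goals on the branch and blockers of extracted pairs.
\item[(F4)] If the derivation is extended and infinite, C8($\Delta,n$) is applied
for every $\Delta$ and $n$.
\end{enumerate}
\end{definition}

\noindent Fair derivations exist. Work in rounds $k=0,1,\dots$, and in round $k$
treat each node $N$ present at its start as follows. If C7($k$) applies for some
$S$, apply it. Otherwise apply C6($k$) and, in the extended case, apply C8 to the
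$k$-th pair $(\Delta,n)$ of a fixed enumeration. Then take the goals of $N$ in
turn, in all current descendants of $N$. Give each universal goal to C5($k$), and
give each goal that fits one of C1--C4 to its rule unless this was already done
on the branch.

Each round is finite, and (F1), (F2) and (F4) are clear. For (F3), if $U_n(S)$ is
unsatisfiable then so is $U_k(S)$ for all $k\ge n$, so a sufficiently late round
would end the branch. The construction is effective when $T$ is decidable.

In Example~\ref{loop}, C6(0) extracts $\langle\emptyset,\true\rangle$ at the
root, up to equivalence of constraints. Its blocker is unsatisfiable, and C7 then
ends the derivation.

\begin{example}\label{sensor}
Over linear rational arithmetic, take the empty query, the abducible
$\mathit{sensor}$, and
\[
\begin{array}{ll}
Th: & \mathit{seen}(V)\leftrightarrow
      \exists Y(\mathit{sensor}(Y)\wedge|V-Y|\le1)\\
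IC: & 0\le V\le4\to\mathit{seen}(V).
\end{array}
\]
CIFF marks the initial node as undefined. In \CA, apply C5(1) to the integrity
constraint. The first successor is pruned. The second has a point $Z_1\in[0,4]$,
and C1--C4 lead to $\mathit{sensor}(Y_1)$ with $|Z_1-Y_1|\le1$. Another use of
C5(1) gives $Z_2\in[0,4]$ with $|Z_2-Y_1|>1$, and then $\mathit{sensor}(Y_2)$.
Now C6(1) extracts an answer whose constraint, projected on $Y_1$ and $Y_2$, says
that $\{Y_1,Y_2\}=\{1,3\}$.
\end{example}

\section{Correctness of the \CA{} Proof Procedure}\label{corr}

For a plain derivation, the \emph{admissible} hypotheses and answers are the
atomic ones. For an extended derivation, all hypotheses and answers are
admissible.

\begin{theorem}[Soundness, completeness and termination]\label{main}
Let $\Der$ be a fair derivation, plain or extended, for any framework and any
query $Q$.
\begin{enumerate}
\item \emph{Soundness.} Every pair extracted in $\Der$ is an admissible answer.
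\item \emph{Completeness.} If an admissible $\Delta$ explains $Q$ at $(M,u)$,
then some extracted answer covers $(M,\Delta^{M,u},u(\vec X))$. Moreover, for
each admissible answer, finitely many extracted answers together cover all its
instances.
\item \emph{Failure.} $\Der$ is finite and extracts nothing if and only if there
is no solution.
\item \emph{Termination.} $\Der$ is finite if and only if every solution is
covered by some admissible answer. In that case every solution is covered by an
extracted answer.
\end{enumerate}
\end{theorem}

\noindent The theorem holds for every $\Re$. Decidability matters only for
carrying out the steps.

Item 1 is the counterpart of the soundness theorem of \cite{ciff} (Theorem~4.1
there), without allowedness. Items 2 and 3 take the place of weak completeness
(Theorems~4.4 and~4.5 there). In particular, if $Th$ and $IC$ entail $\neg Q$,
then every fair derivation fails finitely. Item 3 asks only that $G_0$ is never
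true. This is the appropriate condition for CIFF too, which can fail on
$p\wedge\neg p$ by propagation even when $p$ is undefined.

By item 4, termination does not depend on the fair strategy chosen. Moreover,
suppose that some procedure stops, under some strategy, with correct atomic
answers that cover all solutions. This is the intended outcome of rewriting by
equivalences, as in IFF and CIFF. Then \emph{every} fair derivation of \CA{} stops
on the same input. Termination on all inputs is impossible for a sound and
complete algorithm, since success is undecidable already for definite programs.

\medskip\noindent
The proof uses the following standard notion \cite{barwise,chang}. A structure is
\emph{recursively saturated} if it realises every recursively enumerable set of
formulae, in finitely many variables and with finitely many parameters, that is
finitely satisfiable in it. Every structure for a computable language has a
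recursively saturated elementary extension, which can be taken countable if the
structure is countable.

The first two propositions say that the two approximations are exact in the
limit. The first is Kunen's characterisation of three-valued consequence
\cite{kunen,stuckey}, with parameters. Put $J^\alpha_0=\emptyset$ and
$J^\alpha_{n+1}=\Phi_\alpha(J^\alpha_n)$.

\begin{proposition}[Stages]\label{stages}
Let $M\models T$ and $\alpha=\Delta^{M,v}$.
\begin{enumerate}
\item $M\models_v[G]^\Delta_n$ if and only if $G$ is true under $v$ in
$(M,\alpha,J^\alpha_n)$. In that case $G$ is true under $v$ in every model
$(M,\alpha,J)$.
\item If $M$ is recursively saturated and $G$ is true in $M[\alpha]$ under a
valuation $w$, then $G$ is true under $w$ in $(M,\alpha,J^\alpha_n)$ for some $n$.
\item $\Delta$ explains $Q$ at $(M,v)$ if and only if $M\models_v[G_0]^\Delta_n$
for some $n$.
\end{enumerate}
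\end{proposition}

\begin{proposition}[Lookahead]\label{lookahead}
A finite set $S$ of goals is true in some model under some valuation if and only
if $U_n(S)$ is satisfiable for every $n$.
\end{proposition}

\noindent Next, a solution is never lost before it has been covered.

\begin{proposition}[Preservation]\label{pres}
Let $\Der$ be fair. Let $G_0$ be true at $\vec d$ in a model $I=(M,\alpha,J)$,
and suppose that no answer extracted in $\Der$ covers $(M,\alpha,\vec d)$. If a
node of $\Der$ is true in $I$ under a valuation $v$ with $v(\vec X)=\vec d$, then
it has a successor that is true in $I$ after a change of $v$ on fresh variables
only. In particular, $\Der$ is infinite.
\end{proposition}

\noindent The central step is that counter-instances generate all the atoms that
are needed.

\begin{proposition}[Covering]\label{covering}
Let $\Der$ be a fair plain derivation, and let an atomic $\Delta$ explain $Q$ at
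$(M,u)$. Then some answer extracted in $\Der$ covers
$(M,\Delta^{M,u},u(\vec X))$.
\end{proposition}

\noindent We record two consequences of Theorem~\ref{main}.

\begin{corollary}[Minimal explanations]\label{minimal}
In a fair plain derivation, every minimal ground explanation is an instance of an
extracted answer. If the derivation is finite and $\FO$ is decidable, one can
compute finitely many answers whose instances over $H$ are exactly the minimal
ground explanations.
\end{corollary}

\begin{corollary}[A terminating class]\label{class}
Let $Th$ be non-recursive, and let $G^*$ be obtained by unfolding $G_0$ until no
defined literal remains. Suppose that each universal subgoal of $G^*$ containing
a positive abducible literal either binds no variable, or has the form
$\forall\vec Y(\neg c\vee G)$ for a constraint $c(\vec Y)$ with no other free
variables and finitely many solutions in $H$. Then every fair derivation is
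finite.
\end{corollary}

\begin{example}
Over the integers, Corollary~\ref{class} applies to $3<X<100\to a(X)$ and to
Example~\ref{sensor}. Over the rationals, Example~\ref{sensor} has a solution
with sensors at $3$ and at $1-1/k$ for all $k\ge1$. No finite subset of these
sees all of $[0,4]$. Fair plain derivations are therefore infinite, although they
find every minimal ground explanation.

The integrity constraint $V>2\to a(V)$ over the integers is used in \cite{ciff}
to illustrate the incompleteness of CIFF. With the empty query it has no atomic
answer. All its solutions are covered by the answer
$\langle\{a(V)\leftarrow V>2\},\true\rangle$. So every fair extended derivation
is finite and extracts an answer.
\end{example}

\noindent Finally, we determine the structures over which complete abduction is
effective.

\begin{theorem}[Exact requirement on the solver]\label{exact}
The following are equivalent.
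\begin{enumerate}
\item $\FO$ is decidable.
\item There are algorithms that generate a fair plain derivation and a fair
extended derivation for any given framework and query.
\item Among the programs and queries that are CIFF-allowed in the sense of
\cite{ciff}, those with an atomic answer form a recursively enumerable set.
\end{enumerate}
\end{theorem}

\noindent Any sound and complete algorithm yields item 3. So a solver for
conjunctions of constraint atoms, as assumed by CIFF, is not enough in general.
For instance, the integers with addition, order and divisibility have a decidable
existential theory \cite{beltyukov,lipshitz} and an undecidable first-order
theory \cite{robinson}.

\section{Related Work and Comparison}\label{rel}

\subsection{Comparison with Abductive Procedures}

The completeness results for IFF \cite{iff} concern allowed programs without
constraints. Mancarella and Toni \cite{mt} prove a strong completeness theorem
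for IFF, for positive propositional programs and a different semantics. SLDNFA
\cite{sldnfa} can flounder. Its version with constraints \cite{nuffelen} expands
a universally quantified constraint that has finitely many solutions, and
flounders if there are infinitely many. The completeness theorem of the
$\mathcal A$-System \cite{asystem} is of the same weak kind as that of CIFF.
SCIFF \cite{sciff} supports universally quantified abducibles, and has soundness,
completeness and termination results under syntactic restrictions on its input.
The s(CASP) system \cite{scasp} and constrained assumption-based argumentation
\cite{caba} also avoid grounding, but use stable-model or argumentation
semantics.

\subsection{Comparison with Constructive Negation}

Without abducibles, constructive negation is sound and complete for the
three-valued completion over arbitrary constraint structures
\cite{stuckey,fages}. Our stage constraints come from this tradition and from
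\cite{kunen}; see \cite{doets} for a model-theoretic treatment.

The closest earlier result is that of Teusink \cite{teusink}, who extends
constructive negation to a sound and complete procedure for abductive programs
over Herbrand terms. His explanations are first-order formulae over the abducible
predicates. Whether such a formula is consistent, or has a model with finitely
many abducible atoms, is undecidable in general. \CA{} returns explicit
hypotheses, and no abducible predicate ever reaches its solver.

\subsection{Comparison with Analytic Tableaux}

Bry and Torge \cite{brytorge} give a tableau method that is complete both for
refutation and for finite satisfiability in classical first-order logic. Items 2
and 3 of Theorem~\ref{main} are an analogue in which the domain is infinite and
interpreted, only the abducibles are finite, and recursive definitions are
three-valued. Several of our devices have classical precedents. Rule C5 is a
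symbolic form of model-based instantiation \cite{ge}. Blockers are a non-ground
form of the constraints used in minimal model generation \cite{bryyahya}.
Quantified constraints that summarise a proof attempt occur in R\"ummer's
calculus for linear integer arithmetic \cite{ruemmer}. The proof of
Proposition~\ref{lookahead} adapts the classical construction of expansions of
countable recursively saturated structures \cite{barwise}.

\section{Conclusions}\label{concl}

Under the three-valued completion semantics, abduction with constraints has a
sound and complete proof procedure without allowedness conditions. Its finite
failure and its termination have exact semantic descriptions. It is effective
when the constraint structure has a decidable first-order theory, and otherwise
no sound and complete algorithm exists.

We have not implemented \CA{} and make no claim about its efficiency. Its
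constraints can be large and can have many quantifier alternations. Infinite
explanations are found only when they are definable, and only by the enumeration
in C8. A goal-directed replacement for that rule remains to be found.

\begin{thebibliography}{99}\small
\bibitem{sciff} M. Alberti, F. Chesani, M. Gavanelli, E. Lamma, P. Mello and
P. Torroni. Verifiable agent interaction in abductive logic programming: the
SCIFF framework. \emph{ACM Trans. Comput. Logic} 9(4), 2008.
\bibitem{scasp} J. Arias, M. Carro, E. Salazar, K. Marple and G. Gupta.
Constraint answer set programming without grounding. \emph{Theory Pract. Logic
Program.} 18, 2018.
\bibitem{barwise} J. Barwise and J. Schlipf. An introduction to recursively
saturated and resplendent models. \emph{J. Symbolic Logic} 41, 1976.
\bibitem{beltyukov} A. P. Bel'tyukov. Decidability of the universal theory of
natural numbers with addition and divisibility. \emph{J. Soviet Math.} 14, 1980.
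\bibitem{brytorge} F. Bry and S. Torge. A deduction method complete for
refutation and finite satisfiability. In \emph{Proc. JELIA}, 1998.
\bibitem{bryyahya} F. Bry and A. Yahya. Positive unit hyperresolution tableaux
and their application to minimal model generation. \emph{J. Automated Reasoning}
25, 2000.
\bibitem{chang} C. C. Chang and H. J. Keisler. \emph{Model Theory}, third
edition. North-Holland, 1990.
\bibitem{clark} K. L. Clark. Negation as failure. In \emph{Logic and Data Bases}.
Plenum, 1978.
\bibitem{caba} E. De Angelis, F. Fioravanti, M. C. Meo, A. Pettorossi,
M. Proietti and F. Toni. Constrained assumption-based argumentation frameworks.
In \emph{Proc. AAMAS}, 2026. arXiv:2602.13135.
\bibitem{sldnfa} M. Denecker and D. De Schreye. SLDNFA: an abductive procedure
for abductive logic programs. \emph{J. Logic Programming} 34, 1998.
\bibitem{doets} K. Doets. \emph{From Logic to Logic Programming}. MIT Press, 1994.
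\bibitem{fages} F. Fages. Constructive negation by pruning. \emph{J. Logic
Programming} 32, 1997.
\bibitem{fitting} M. Fitting. A Kripke--Kleene semantics for logic programs.
\emph{J. Logic Programming} 2, 1985.
\bibitem{iff} T. H. Fung and R. A. Kowalski. The IFF proof procedure for
abductive logic programming. \emph{J. Logic Programming} 33, 1997.
\bibitem{ge} Y. Ge and L. de Moura. Complete instantiation for quantified
formulas in satisfiability modulo theories. In \emph{Proc. CAV}, 2009.
\bibitem{asystem} A. C. Kakas, B. Van Nuffelen and M. Denecker. A-System: problem
solving through abduction. In \emph{Proc. IJCAI}, 2001.
\bibitem{kuncak} V. Kuncak and M. Rinard. Structural subtyping of non-recursive
types is decidable. In \emph{Proc. LICS}, 2003.
\bibitem{kunen} K. Kunen. Negation in logic programming. \emph{J. Logic
Programming} 4, 1987.
\bibitem{lipshitz} L. Lipshitz. The Diophantine problem for addition and
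divisibility. \emph{Trans. Amer. Math. Soc.} 235, 1978.
\bibitem{lloyd} J. W. Lloyd and R. W. Topor. Making Prolog more expressive.
\emph{J. Logic Programming} 1, 1984.
\bibitem{maher} M. J. Maher. Complete axiomatizations of the algebras of finite,
rational and infinite trees. In \emph{Proc. LICS}, 1988.
\bibitem{ciff} P. Mancarella, G. Terreni, F. Sadri, F. Toni and U. Endriss. The
CIFF proof procedure for abductive logic programming with constraints: theory,
implementation and experiments. \emph{Theory Pract. Logic Program.} 9, 2009.
arXiv:0906.1182.
\bibitem{mt} P. Mancarella and F. Toni. A semantics for positive abductive logic
programs with implicative integrity constraints. In \emph{Proc. NMR}, 2010.
\bibitem{robinson} J. Robinson. Definability and decision problems in arithmetic.
\emph{J. Symbolic Logic} 14, 1949.
\bibitem{ruemmer} P. R\"ummer. A constraint sequent calculus for first-order
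logic with linear integer arithmetic. In \emph{Proc. LPAR}, 2008.
\bibitem{stuckey} P. J. Stuckey. Negation and constraint logic programming.
\emph{Information and Computation} 118, 1995.
\bibitem{teusink} F. Teusink. Three-valued completion for abductive logic
programs. \emph{Theoretical Computer Science} 165, 1996.
\bibitem{nuffelen} B. Van Nuffelen. SLDNFA-system. arXiv:cs/0003027, 2000.
\end{thebibliography}

\appendix
\section{Proofs of the Results}\label{app}

\begin{proof}[Proof of Lemma~\ref{theory}]
Clearly $H\models T$. A complete, recursively axiomatised theory is decidable, so
it remains to prove completeness. We show by back-and-forth that any two
$\omega_1$-saturated models $M,M'$ of $T$ are elementarily equivalent.

Call an element \emph{compound} if it has the form $f(x_1,\dots,x_k)$ with
$f\in\Sigma$ and $k\ge0$. Its \emph{head} $f$ and its \emph{children} $x_i$ are
then unique, and the child relation has no cycles. An element that is neither
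compound nor a number is \emph{opaque}. Consider the injective maps $g:B\to M'$,
with $B\subseteq M$ countable and closed under children, such that:
\begin{itemize}
\item $g(f(\vec x))=f(g(\vec x))$ whenever $f(\vec x)\in B$;
\item $g$ sends opaque elements to opaque elements and numbers to numbers;
\item on numbers, $g$ is a partial elementary map between the number parts of $M$
and $M'$.
\end{itemize}
The empty map qualifies, since both number parts satisfy $\FO$. The inverse of
such a map satisfies the same conditions, and these maps preserve unnested atomic
formulae in both directions. By symmetry, it suffices to extend $g$ to a given
$b\in M$.

Let $C$ be the countable set of those descendants of $b$, including $b$, that lie
outside $B$. Take a variable $y_c$ for each $c\in C$, and let $y_c$ denote the
parameter $g(c)$ for $c\in B$. Let $\Pi$ consist of:
\begin{enumerate}
\item[(a)] $y_c=f(y_{c_1},\dots,y_{c_k})$, for $c=f(c_1,\dots,c_k)\in C$;
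\item[(b)] $\neg\num(y_c)$ and $\forall\vec Z\,(y_c\ne f(\vec Z))$, for opaque
$c\in C$ and $f\in\Sigma$;
\item[(c)] $\num(y_c)$ for numbers $c\in C$, and all formulae of $\Re$,
relativised to $\num$, that hold of numbers of $B\cup C$, written in the
corresponding $y_c$;
\item[(d)] $y_c\neq y_d$, for distinct $c,d\in B\cup C$.
\end{enumerate}
A realisation of $\Pi$ in $M'$ gives the required extension. By saturation, it is
enough to satisfy each finite $\Pi_0\subseteq\Pi$.

Let $F$ be the finite set of elements mentioned in $\Pi_0$. Let $C_0$ consist of
the $c\in C$ whose equation (a) is in $\Pi_0$, and put $m=|C_0|$. Let $B_0$
consist of $F\cap B$ and its descendants down to depth $m$. Put $h=g$ on $B$, and
define $h$ on $F\cap C$ in three steps.
\begin{itemize}
\item Give the numbers distinct numerical values, outside $g(B_0)$, that satisfy
the formulae (c) of $\Pi_0$. This is possible because $g$ is elementary on
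numbers.
\item Give each other element outside $C_0$ a compound value with a \emph{new}
head. These heads are to be distinct, absent from $\Pi_0$, and different from the
heads of members of $B_0$. This is possible because $\Sigma$ is infinite.
\item Define $h$ on $C_0$ by the equations (a), using acyclicity.
\end{itemize}
Then the formulae (a)--(c) of $\Pi_0$ hold.

For (d), suppose that $h(c)=h(d)$ for distinct $c,d\in F$. Call an element
\emph{expanded} if it is in $C_0$ or is a compound member of $B$. Suppose that
$c$ and $d$ are both expanded and not both in $B$. Then they have the same head,
so two corresponding children are distinct and have the same value under $h$.
Move to this pair and repeat. A coordinate that enters $B$ stays in $B$. Hence a
coordinate that is in $C_0$ at some move was in $C_0$ at all earlier moves, and
by acyclicity there are at most $m$ moves.

We thus reach two distinct elements of $F\cup B_0$ with the same value. They are
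not both in $B$, since $g$ is injective, so one of them is not expanded. It
cannot have received a new head, since no other element of $F\cup B_0$ has a
value with that head. If it is a number, so is the other, against the choice of
the numerical values. Otherwise it is an opaque member of $B$, and the other
element is in $F\cap C$. But no element of $F\cap C$ has an opaque value. This
contradiction proves (d).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{stages}]
1. The equivalence follows by induction on $n$, with an inner induction on $G$,
for all valuations that agree with $v$ on the parameters of $\Delta$. Indeed,
$\delta_a$ defines the atoms of $\alpha$ with predicate $a$, no literal is in
$J^\alpha_0$, and $\ell\in J^\alpha_{n+1}$ exactly when $\unf(\ell)$ is true with
$J^\alpha_n$. The sets $J^\alpha_n$ increase and are contained in every fixpoint,
which gives the second assertion.

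2. Let $J_\omega=\bigcup_nJ^\alpha_n$. We show by induction on $G$ that, under
any valuation $w$, a goal true with $J_\omega$ is true with some $J^\alpha_n$.
Only the case $G=\forall\vec Y G'$ is not immediate. Rename the parameters of
$\Delta$ apart from the variables of $G$, keeping their values. Suppose that $G$
is true with no $J^\alpha_n$. By item 1 and monotonicity, the formulae
$\neg[G']^\Delta_n$ for $n\ge0$, in the variables $\vec Y$, are finitely
satisfiable in $M$. By recursive saturation, one tuple $\vec e$ satisfies them
all. So $G'$ at $\vec e$ is true with no $J^\alpha_n$. By the induction
hypothesis it is not true with $J_\omega$, and hence neither is $G$.

Applying this to the goals $\unf(\ell)$ gives $\Phi_\alpha(J_\omega)=J_\omega$.
Thus $J_\omega$ is the least fixpoint, and item 2 follows.

3. If $M\models_v[G_0]^\Delta_n$, the same holds in every elementary extension,
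and item 1 applies there. Conversely, let $\Delta$ explain $Q$ at $(M,v)$, and
let $M'$ be a recursively saturated elementary extension of $M$. Then $G_0$ is
true under $v$ in $M'[\Delta^{M',v}]$. Items 2 and 1 give
$M'\models_v[G_0]^\Delta_n$ for some $n$, and this transfers to $M$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, item 1]
If $\langle\Delta,\Gamma\rangle$ is extracted, then $\Gamma$ is satisfiable and
implies some $[G_0]^\Delta_n$. So the pair is an answer by
Proposition~\ref{stages}(3). Rule C6 extracts only atomic hypotheses.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{lookahead}]
Suppose that all goals of $S$ and $K$ are true in a model $(M,\alpha,J)$ under
$v$. Then $M\models_vU_n(S;K)$, by induction on $n$. In the case of a literal,
the disequalities hold because complementary literals are not both true, and
$\unf(\ell)$ is true because $J$ is a fixpoint. The other cases follow from the
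truth clauses. This proves one direction.

Conversely, let every $U_n(S)$ be satisfiable. Take a countable recursively
saturated $M\models T$. Call $(S',K,v)$ \emph{safe} if $M\models_vU_n(S';K)$ for
all $n$. The constraints $U_n(S)$ are satisfiable in $M$ and become stronger with
$n$. By saturation, $(S,\emptyset,v)$ is safe for some $v$.

From a safe triple with a non-empty list we can \emph{process} the first goal:
we pass to a list and a set of literals on the right-hand side of
Definition~\ref{look}, in such a way that the new triple is safe. We always take
for $\vec Z$ variables that were not used before.
\begin{itemize}
\item For a constraint, a conjunction or a literal, there is one next triple and
it is safe. The constraint, or the disequalities for the literal, hold under $v$.
\item For a disjunction, one of the two alternatives holds for infinitely many
$n$, and hence for all $n$.
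\item For an existential goal, saturation gives values of $\vec Z$ that work for
all $n$.
\item For a universal goal, every choice of values for $\vec Z$ gives a safe
triple.
\end{itemize}
Continue forever, or until the list is empty. The list is a queue, so every goal
that enters it is processed, and every universal goal is processed infinitely
often. As $M$ is countable, we can arrange that each universal goal is
instantiated with every tuple of $M$. Each variable has its value changed at most
once, so the valuations have a limit $v$.

Evaluate the processed literals under $v$. By the disequalities, no two of them
are complementary. Let $\alpha$ be the set of the positive abducible ones, and
$J$ the set of the defined ones. By induction on size, every processed goal is
true under $v$ in $(M,\alpha,J)$. For a universal goal, this uses the fact that
all its instances were processed. Whenever a defined literal $\ell$ is processed,
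so is $\unf(\ell)$. Hence $J\subseteq\Phi_\alpha(J)$, and $J$ is contained in a
consistent fixpoint $J'$. By monotonicity, $S$ is true under $v$ in the model
$(M,\alpha,J')$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{pres}]
By (F1) the node is selected. Its goals and the blockers of all extracted answers
are true in $I$ under $v$. By Proposition~\ref{lookahead}, the rule applied is
therefore not C7.

For C1 the claim holds because $I$ is a model. For C2--C4 it follows from the
truth clauses, and for C6, C8 and auxiliary steps it is immediate. Consider
C5($n$) applied to $\forall\vec Y G$ in a node $N$. If
$M\models_v[\forall\vec Y G]^{\Delta(N)}_n$, the first successor is true.
Otherwise some values of $\vec Z$ satisfy $\neg[G']^{\Delta(N)}_n$. The goal $G'$
is true in $I$ for all values of $\vec Z$, so the second successor is true for
these.

Starting from the root, we obtain an infinite branch.
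\end{proof}

\begin{proof}[Proof of Proposition~\ref{covering}]
Put $\alpha^*=\Delta^{M,u}$ and $\vec d=u(\vec X)$. The set $\alpha^*$ is finite.
Suppose that no extracted answer covers $(M,\alpha^*,\vec d)$. An answer $E$
covers this triple exactly when $M\models_u[\cov(E)]^\Delta_0$, and this is
unchanged if $M$ is replaced by an elementary extension. So we may assume that
$M$ is recursively saturated. By Definition~\ref{answer}, $G_0$ is true at
$\vec d$ in $I=M[\alpha^*]$.

If a goal is true in $I$ under a valuation, define its \emph{rank} as the least
$n$ such that it is true in $(M,\alpha^*,J^{\alpha^*}_n)$ under that valuation.
The rank exists by Proposition~\ref{stages}(2).

\medskip\noindent\emph{Step 1: choosing a branch.}
By Proposition~\ref{pres} we can follow an infinite branch $N_0,N_1,\dots$, with
valuations $v_0=u,v_1,\dots$, such that $N_i$ is true in $I$ under $v_i$. Each
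step changes the valuation on fresh variables only. Put
$\alpha_i=\Delta(N_i)^{M,v_i}$. We restrict our choices as follows.
\begin{itemize}
\item At C3, choose a true disjunct whose rank is at most that of the
disjunction.
\item At C4, choose witnesses that make the new goal true with rank at most that
of the existential goal.
\item Suppose that C5($n$) is applied to $\forall\vec Y G$ in $N_i$, and that
this goal is \emph{not} true in $M[\alpha_i]$ under $v_i$. Then choose values of
$\vec Z$ for which $G'$ is not true in $M[\alpha_i]$, and take the second
successor.
\end{itemize}
The last choice is legitimate. The constraint $\neg[G']^{\Delta(N_i)}_n$ holds by
Proposition~\ref{stages}(1), and $G'$ is true in $I$, with rank at most that of
$\forall\vec Y G$. In all other cases take any true successor.

Let $v$ be the limit of the $v_i$. It agrees with $v_i$ on $\vec X$ and on the
free variables of $N_i$. The sets $\alpha_i$ increase, and they are contained in
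$\alpha^*$ because $N_i$ is true in $I$. Since $\alpha^*$ is finite, there are
$i_0$ and $\alpha\subseteq\alpha^*$ with $\alpha_i=\alpha$ for all $i\ge i_0$.

\medskip\noindent\emph{Step 2: every goal on the branch is true in $M[\alpha]$
under $v$.}
We use induction on the pair (rank, size), ordered lexicographically. Ranks still
refer to $\alpha^*$.
\begin{itemize}
\item A constraint on the branch holds in $M$ under $v$.
\item An abducible atom on the branch is in some $\alpha_i$, and so in $\alpha$.
If its negation is on the branch instead, the atom is outside $\alpha^*$, and so
outside $\alpha$.
\item If a defined literal $\ell$ is on the branch, so is $\unf(\ell)$, by (F2).
It has smaller rank, so it is true in $M[\alpha]$. As $M[\alpha]$ is a model,
$\ell$ is true in it.
\item For a conjunction, a disjunction or an existential goal, (F2) and Step 1
put on the branch both conjuncts, a disjunct or an instance, respectively. These
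have no greater rank and smaller size, so the induction hypothesis applies.
\item Suppose that $\forall\vec Y G$ is on the branch and is not true in
$M[\alpha]$. By (F2) it is given to C5 at some $N_i$ with $i\ge i_0$. Step 1 then
puts on the branch an instance $G'$ that is not true in $M[\alpha_i]=M[\alpha]$.
This instance has no greater rank and smaller size, which contradicts the
induction hypothesis.
\end{itemize}

\noindent\emph{Step 3: extraction.}
By Step 2, $G_0$ is true in $M[\alpha]$ under $v$. By
Proposition~\ref{stages}(2), it is true in $(M,\alpha,J^\alpha_m)$ for some $m$.
By (F2), C6($n$) is applied to some $N_i$ with $i\ge i_0$ and $n\ge m$. Since
$\Delta(N_i)^{M,v}=\alpha$, Proposition~\ref{stages}(1) gives
\[
M\models_v\Gamma(N_i)\wedge[G_0]^{\Delta(N_i)}_n .
\]
So this step extracts an answer with the instance $(M,\alpha,\vec d)$. That
answer covers $(M,\alpha^*,\vec d)$, a contradiction.
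\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}, items 2--4]
\emph{Item 2.} For plain derivations the first assertion is
Proposition~\ref{covering}. Let $\Der$ be extended, and suppose that no extracted
answer covers $(M,\Delta^{M,u},u(\vec X))$. This triple is a solution, so $\Der$
is infinite by Proposition~\ref{pres}. By Proposition~\ref{stages}(3),
$M\models_u[G_0]^\Delta_n$ for some $n$. By (F4), C8($\Delta,n$) is applied. It
extracts an answer that has the triple as an instance, a contradiction.

For the second assertion, let $\langle\Delta,\Gamma\rangle$ be an admissible
answer. By the first assertion, no structure and valuation satisfy
\[
T\cup\{\Gamma\}\cup\{\neg[\cov(E)]^\Delta_0 : E\text{ is extracted in }\Der\}.
\]
By compactness, finitely many $E$ suffice for this, and these cover all instances
of $\langle\Delta,\Gamma\rangle$.

\medskip\noindent\emph{Item 4.} If $\Der$ is finite, every solution is covered by
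an extracted answer, by Proposition~\ref{pres}. Extracted answers are admissible.

Conversely, suppose that every solution is covered by an admissible answer. By
item 2, each instance of such an answer is covered by an extracted answer. Hence
every solution is covered by an extracted answer. So there is no model in which
$G_0$ and the blockers of all extracted answers are true under one valuation.

Now regard $p$ and $\neg p$, for each defined $p$, as two predicate symbols. Our
models are then exactly the classical models of a first-order theory. It consists
of $T$, the equivalences $\ell\leftrightarrow\unf(\ell)$, and axioms saying that
the two symbols denote disjoint relations. Truth of a goal becomes classical
satisfaction. By compactness, some finite set $S$, consisting of $G_0$ and
blockers of extracted answers, is true in no model under any valuation.

By Proposition~\ref{lookahead}, some $U_n(S)$ is unsatisfiable. Since $G_0$ is on
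every branch, (F3) shows that no branch is infinite. By K\"onig's lemma the tree
is finite. Each step selects a different node of the tree, so $\Der$ is finite.

\medskip\noindent\emph{Item 3.} If there is no solution, $\Der$ is finite by
item 4. It extracts nothing, because every answer has an instance and every
instance is a solution. Conversely, if $\Der$ is finite and extracts nothing,
then by item 4 there is no solution.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimal}]
Let $(H,\alpha,\vec d)$ be a ground explanation. By Theorem~\ref{main}, some
extracted answer has an instance $(H,\alpha',\vec d)$ with
$\alpha'\subseteq\alpha$, and this instance is a ground explanation. If the given
one is minimal, then $\alpha'=\alpha$.

Now let the extracted answers be $\langle\Delta_i,\Gamma_i\rangle$ for
$1\le i\le k$. Take copies $\langle\Delta'_j,\Gamma'_j\rangle$ in which the
variables other than $\vec X$ are renamed to new variables $\vec W_j$. Strict
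inclusion between the extensions of two atomic hypotheses is a Boolean
combination of equalities. So we may replace $\Gamma_i$ by the constraint
\[
\Gamma_i\wedge\bigwedge_{j=1}^k\neg\exists\vec W_j\,
(\Gamma'_j\wedge\Delta'_j\subsetneq\Delta_i),
\]
and discard the pair if this is unsatisfiable. By the first paragraph, an
instance over $H$ is removed exactly when it is not minimal.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{class}]
In every model, $G_0$ and $G^*$ are true under the same valuations, and the truth
of $G^*$ does not depend on $J$. Fix a solution $(M,\alpha,\vec d)$. We claim
that if a subgoal of $G^*$ is true for $\alpha$ under some valuation, then there
is a finite $\beta\subseteq\alpha$ such that it is true under that valuation for
every $\gamma$ with $\beta\subseteq\gamma\subseteq\alpha$.

For a subgoal without positive abducible literals, take $\beta=\emptyset$. For an
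abducible atom, take that atom. For a conjunction take a union, and for a
disjunction or an existential goal take the set for a true disjunct or instance.
For the remaining universal goals, take the union over the finitely many
instances that matter. Here $c$ has finitely many solutions in $M$ because $T$ is
complete. This proves the claim.

Take $\beta$ for $G^*$ at $\vec d$. Let $\Delta$ be obtained from $\beta$ by
replacing all arguments with distinct new variables. By
Proposition~\ref{stages}(1), $\langle\Delta,[G^*]^\Delta_0\rangle$ is an atomic
answer with the instance $(M,\beta,\vec d)$. So every solution is covered by an
atomic answer, and Theorem~\ref{main}(4) applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{exact}]
Item 1 implies item 2 by Lemma~\ref{theory} and the construction in
Section~\ref{deriv}. Item 2 implies item 3 because, by Theorem~\ref{main}, a fair
plain derivation extracts something exactly when an atomic answer exists.

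Assume item 3. Let $\varphi$ be a sentence in the language of $\Re$, written with
$\neg$, $\wedge$ and $\exists$, and with $\doteq$ for equality. Following Lloyd
and Topor \cite{lloyd}, introduce for each subformula $\psi$ an atom $p_\psi$
whose arguments are the free variables of $\psi$. Use the clauses
\[
\begin{array}{ll}
p_\psi\leftarrow\psi\quad(\psi\text{ atomic}),\qquad &
p_{\neg\psi}\leftarrow\neg p_\psi,\\
p_{\psi\wedge\chi}\leftarrow p_\psi\wedge p_\chi, &
p_{\exists Z\psi}\leftarrow Z\doteq Z\wedge p_\psi,
\end{array}
\]
with no abducibles and no integrity constraints.

CIFF-allowedness asks that each local variable of a disjunct of the completion
occurs in an atomic conjunct of that disjunct, and that each variable of the
query occurs in an atomic conjunct of the query. Equalities and constraint atoms
count as atomic conjuncts. Here the variables of a clause head occur in the
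equalities introduced by completion, $Z$ occurs in $Z\doteq Z$, and the query
$p_\varphi$ has no variables. So the input is CIFF-allowed.

By induction on $\psi$, in every model and for numerical arguments, $p_\psi$ is
true if $\psi$ holds in the number part, and false otherwise. Hence the query
$p_\varphi$ has an atomic answer if and only if $\varphi\in\FO$. By item 3, $\FO$
is recursively enumerable. It is also complete, and therefore decidable.
\end{proof}

\end{document}
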